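# SQUARED FAMILY MDPS: A SHORT REGRET PROOF FROM TWO MOMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared Family UCRL is an optimistic maximum likelihood algorithm for MDPs whose transition densities are smoothed squares of linear statistics. Its regret bound (Anonymous, 2027) was proved through a simulation lemma, the Azuma–Hoeffding inequality and a matrix trace potential. We give a shorter proof, built on the first two conditional moments of the square root of the likelihood ratio. Applying a quadratic polynomial to this square root gives a supermartingale that links the regret of an episode directly to the Hellinger errors along the observed path. The only probabilistic result we quote is Ville's inequality. For the same algorithm and assumptions, we recover the original bound with its constants and improve it by a factor $\sqrt H$, where $H$ is the horizon.

## 1 Introduction

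An optimistic learner loses reward when the model it trusts is wrong, and it learns from that model's errors at the states it visits. A regret proof has to connect the two. The obstacle is that regret is an expectation over trajectories, while the learner sees only one trajectory per episode.

Anonymous (2027), cited below as SF, makes this connection in two stages. A Bellman recursion splits the value error into one-step errors and martingale noise. The former are then bounded by divergence inequalities, and the latter by a concentration inequality. Together with likelihood and potential estimates, this proves the main theorem of that paper, Theorem 4.6.

Our contributions are as follows.

- We replace both stages by one inequality, Lemma A.1, which is proved by completing a square. No value function at an intermediate step appears.
- We shorten the remaining steps. The confidence bound follows from the Lipschitz continuity of one function, and the potential bound from one determinant ratio per episode.
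- We obtain regret $\tilde O(d\sqrt{HT}+H\sqrt{dT})$ over $T$ steps in dimension $d$. In particular, the rate $\tilde O(dH\sqrt T)$ holds without the condition $d\ge H$ used in Appendix C.5 of SF.

## 2 Related Works

**Optimistic maximum likelihood.** The closest work is SF, which contains the only proof of its theorem that we know. We keep its overall plan and its comparison of Hellinger distance with a quadratic form. Its likelihood argument, which we streamline, belongs to a classical line (van de Geer, 2000; Zhang, 2006; Agarwal et al., 2020). The determinant inequality we use is Lemma 12 of Abbasi-Yadkori et al. (2011). All three ingredients are proved again below. Wang et al. (2024) already showed that optimistic maximum likelihood can avoid the horizon loss of the simulation lemma. Their finer, variance-dependent bounds use Bernstein's inequality, a mean-to-variance lemma and an eluder argument.

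**Distances between trajectory laws.** Comparing whole trajectories is an established method (Foster et al., 2021; Liu et al., 2023), recently used by Levy et al. (2026), Huang & Cheng (2026) and Zhang (2026). A common tool there is subadditivity of the squared Hellinger distance, which Foster et al. (2024, Lemma D.2) derive from the cut-and-paste argument of Jayram (2009). It gives a bound by an *expected* sum of one-step errors, so a further concentration argument is needed to reach the observed sum. The principle that accumulated conditional Hellinger distances control total variation goes back to Kabanov et al. (1986). Lemma A.1 is an exponential, discrete-time form of that principle.

*What we add is a direct quadratic proof of this exponential form, which does the work of the simulation and concentration steps together.*

## 3 Preliminaries

### 3.1 Markov Decision Processes

The learner plays $K$ episodes of $H$ transitions, each from the same initial state, and $T=KH$. Rewards are known and lie in $[0,1]$. Let $V^\pi_\theta$ be the expected return of a policy $\pi\in\Pi$ under the transition parameter $\theta$. With true parameter $\theta^*$, optimal policy $\pi^*$ and played policies $\pi_k$,

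$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^{\pi^*}_{\theta^*}-V^{\pi_k}_{\theta^*}\big).$$

We number all transitions by $t=1,\dots,T$. Transition $t$ leads from the state–action pair $x_t$ to the state $y_t$, and $n_k=(k-1)H$ transitions precede episode $k$.

### 3.2 Squared Families

Fix a probability measure $\mu$ on states and known features $\psi(x,y)\in\mathbb R^d$. A squared family (Tsuchida et al., 2025) has $\mu$-densities proportional to $(\psi(x,y)^\top\theta)^2$. The normalising constant is $\theta^\top\mathcal K(x)\theta$, where

$$\mathcal K(x)=\int\psi(x,y)\psi(x,y)^\top\mu(dy).$$

We compare densities by the squared Hellinger distance

$$\mathrm{SH}(p:q)=\tfrac12\int(\sqrt p-\sqrt q)^2\,d\mu=1-\int\sqrt{pq}\,d\mu .$$

## 4 Squared Family Transition Dynamics

### 4.1 Definitions and Assumptions

The setting is that of SF.

**Definition 4.1 (Squared Family MDP).** *Fix $\epsilon\in(0,1)$ and $\eta,R>0$. Let $\Omega$ consist of the $\theta\in\mathbb R^d$ with first coordinate at least $\eta$, $\|\theta\|_2\le R$, and $\theta^\top\mathcal K(x)\theta=1$ for all $x$. Set*

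$$p_\theta(y\mid x)=(1-\epsilon)\big(\psi(x,y)^\top\theta\big)^2+\epsilon .$$

*The MDP has transition density $p_{\theta^*}$ for some $\theta^*\in\Omega$.*

Let $g(u)=\sqrt{(1-\epsilon)u^2+\epsilon}$, so that $\sqrt{p_\theta}=g(\psi^\top\theta)$. For $\theta,\theta'\in\Omega$, define

$$\iota(x,y)=\int_0^1g'\big(\psi(x,y)^\top(\theta'+\tau(\theta-\theta'))\big)\,d\tau,\qquad \mathcal K^\epsilon(x;\theta,\theta')=\int\iota^2\,\psi\psi^\top\mu(dy).$$

**Assumption 4.2.** *$\|\psi(x,y)\|_2\le B$ for all $x,y$.*

**Assumption 4.3.** *For some $c_\epsilon>0$, $\mathcal K^\epsilon(x;\theta,\theta')\succeq c_\epsilon\mathcal K(x)$ for all $x$ and all $\theta,\theta'\in\Omega$.*

SF also assumes $\mathcal K(x)\succ0$, which we do not need. Let $\lambda_{\max}$ bound the eigenvalues of every $\mathcal K(x_t)$. Let $N\le(1+2RT)^d$ be the size of a smallest $1/T$-cover of $\Omega$ by points of $\Omega$. Put

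$$L=\frac{2(1-\epsilon)B^2R}{\epsilon},\qquad \beta_K=2\log\frac N\delta+L+\frac{(1-\epsilon)\lambda_{\max}}T .$$

### 4.2 Regret Bounds

**Algorithm 1 (Squared Family UCRL, from SF).** In episode $k$:

1. Choose $\hat\theta_k\in\Omega$ to maximise $\sum_{t\le n_k}\log p_\theta(y_t\mid x_t)$.
2. Form $C_k=\big\{\theta\in\Omega:\sum_{t\le n_k}\mathrm{SH}\big(p_{\hat\theta_k}(\cdot\mid x_t):p_\theta(\cdot\mid x_t)\big)\le b_k\big\}$.
3. Choose $(\theta_k,\pi_k)\in C_k\times\Pi$ to maximise $V^\pi_\theta$, and play $\pi_k$.

As usual, the maximisers are taken to exist and to be chosen measurably. The radii analysed in SF (Theorem C.7 and Corollary C.8, at scale $1/T$) are

$$b_k=2\log\frac N\delta+\frac{n_k}{T}\Big(L+\frac{(1-\epsilon)\lambda_{\max}}T\Big).$$

We allow any radii such that, for some $\beta$ and all $k$,

$$2\log\frac N\delta+\frac{n_kL}{T}\le b_k\le\beta. \tag{1}$$

Both the radii of SF and the constant choice $b_k=\beta_K$ satisfy (1) with $\beta=\beta_K$.

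**Theorem 4.4 (Confidence sets).** *Let $0<\delta\le1$. Under Assumption 4.2 and (1), with probability at least $1-\delta/2$ we have $\theta^*\in C_k$ for all $k\le K$.*

The proof, in Appendix A.2, treats the log-likelihood and the Hellinger error as a single Lipschitz function.

**Theorem 4.5 (Regret bound).** *Let $0<\delta\le1$ and $\gamma=8\beta/c_\epsilon+4H\lambda_{\max}R^2$. Under Assumptions 4.2 and 4.3 and (1), with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)\le H\sqrt{K\Big(12(1-\epsilon)\,\gamma\,d\log(1+K)+6\log\frac2\delta\Big)}. \tag{2}$$

*In particular, for $\beta=\beta_K$,*

$$\mathrm{Regret}(K)\le\frac1{\sqrt H}\left[4\sqrt{KH^3(1-\epsilon)d\log(1+T)\Big(\frac{8\beta_K}{c_\epsilon}+4H\lambda_{\max}R^2\Big)}+3H\sqrt{T\log\frac2\delta}\,\right]. \tag{3}$$

The bracket in (3) is exactly the bound of Theorem 4.6 in SF, so that theorem follows. Treating $L$, $c_\epsilon$ and $\lambda_{\max}R^2$ as constants, as SF does, gives the rate stated in the introduction.

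The proof occupies Appendices A.3–A.5. Lemma A.1 shows that a model which overstates a policy's value tends to accumulate Hellinger error when that policy is played. Lemma A.2 bounds the total error that can accumulate.

## 5 Discussions

**Limitations.** The bound inherits the constants $1/c_\epsilon$ and $1/\epsilon$ from SF, and the algorithm still requires exact optimistic planning. We do not claim that the rate is optimal.

**Conclusions.** The regret theorem for Squared Family MDPs follows from two moment identities, a finite cover and a determinant. Lemma A.1 uses only positive densities and bounded returns, so it can replace the simulation step for other model classes as well.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

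Anonymous. Squared Family MDPs: Provably efficient RL with tractable representations. Submission to *ICLR*, 2027.

D. J. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

R. Huang and J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX–RANDOM*, 2009.

Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 71, 1986.

O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026.

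Q. Liu, P. Netrapalli, C. Szepesvári, and C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023.

R. Tsuchida, J. Liu, C. S. Ong, and D. Sejdinovic. Squared families: Searching beyond regular probability models. arXiv:2503.21128, 2025.

S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.

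## A Proofs of the Regret Bounds

### A.1 Notations

Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $y_t$, including $x_t$. For $\theta\in\Omega$, set

$$h_t(\theta)=\mathrm{SH}\big(p_{\theta^*}(\cdot\mid x_t):p_\theta(\cdot\mid x_t)\big),\qquad Z_t(\theta)=\sqrt{\frac{p_\theta(y_t\mid x_t)}{p_{\theta^*}(y_t\mid x_t)}}.$$

Both are bounded, and $h_t(\theta)$ is determined before $y_t$ is drawn. Integrating against $p_{\theta^*}$ gives the two moments

$$\mathbb E_tZ_t(\theta)=1-h_t(\theta),\qquad \mathbb E_tZ_t(\theta)^2=1. \tag{4}$$

The normalised overestimate and the observed error of episode $k$ are

$$\Delta_k=\frac1H\big(V^{\pi_k}_{\theta_k}-V^{\pi_k}_{\theta^*}\big)_+,\qquad D_k=\sum_{t=n_k+1}^{n_k+H}h_t(\theta_k).$$

Note that $\Delta_k$ is determined before the episode starts.

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\max_{n\le T}M_n\ge a)\le1/a$ for every $a>0$.

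### A.2 MLE Concentration

*Proof of Theorem 4.4.* On the ball of radius $R$,

$$\|\nabla_\theta\log p_\theta\|_2=\frac{2(1-\epsilon)|\psi^\top\theta|\,\|\psi\|_2}{p_\theta}\le L,$$

so $\log Z_t$ is $L/2$-Lipschitz on $\Omega$. The same holds for $h_t$, because for $\|\theta-\theta'\|_2=r$, (4) gives

$$1-h_t(\theta')\ge e^{-Lr/2}\big(1-h_t(\theta)\big)\ge1-h_t(\theta)-Lr/2 .$$

Hence $F_n(\theta)=\sum_{t\le n}\big(\log Z_t(\theta)+h_t(\theta)\big)$ is $nL$-Lipschitz.

For fixed $\theta$, the process $e^{F_n(\theta)}$ is a supermartingale, by (4) and $(1-h)e^h\le1$. Apply Ville's inequality at the $N$ points of the cover and use the Lipschitz bound. With probability at least $1-\delta/2$,

$$F_n(\theta)\le\log\frac{2N}\delta+\frac{nL}T\qquad\text{for all }\theta\in\Omega,\ n\le T .$$

Since $\hat\theta_k$ has likelihood at least that of $\theta^*$, we have $\sum_{t\le n_k}h_t(\hat\theta_k)\le F_{n_k}(\hat\theta_k)$. If $N\ge2$, then $2N/\delta\le(N/\delta)^2$, so this sum is at most $b_k$ by (1). That is, $\theta^*\in C_k$.

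If $N=1$, then $\|\hat\theta_k-\theta^*\|_2\le2/T$. Thus $h_t(\hat\theta_k)\le L/T$, and the sum is always at most $b_k$. □

### A.3 A Quadratic Supermartingale

**Lemma A.1.** *Conditionally on the history before episode $k$,*

$$\mathbb E\,e^{-2D_k}\le1-\Delta_k^2/6 .$$

*Proof.* The conditioning fixes $\theta_k$ and $\pi_k$. Renumber the transitions of the episode as $1,\dots,H$, and drop the argument $\theta_k$. Put $\ell_t=Z_1\cdots Z_t$, with $\ell_0=1$, and

$$\varphi(\ell)=5+4(1-\ell)^2=4\ell+(3-2\ell)^2\ge4\ell .$$

Since $\varphi$ is quadratic, (4) determines its conditional mean:

$$\mathbb E_t\,\varphi(\ell_t)=\varphi(\ell_{t-1})+8\ell_{t-1}h_t\le(1+2h_t)\,\varphi(\ell_{t-1})\le e^{2h_t}\varphi(\ell_{t-1}).$$

So $e^{-2(h_1+\dots+h_t)}\varphi(\ell_t)$ is a supermartingale. Writing $W=e^{-2D_k}$, we get $\mathbb E[W\varphi(\ell_H)]\le\varphi(1)=5$.

Let $G\in[0,1]$ be the return divided by $H$, and let $U=(1-\ell_H^2)_+$. The likelihood ratio of the whole episode under $\theta_k$ against $\theta^*$ is $\ell_H^2$, which has mean one. Therefore

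$$\frac{V^{\pi_k}_{\theta_k}-V^{\pi_k}_{\theta^*}}H=\mathbb E\big[(\ell_H^2-1)G\big]=\mathbb E\big[(1-\ell_H^2)(1-G)\big]\le\mathbb EU,$$

and so $\Delta_k^2\le\mathbb EU^2$. Finally, $U\le2|1-\ell_H|$ and $(1-W)(1-U^2)\ge0$ give

$$W\varphi(\ell_H)\ge5W+WU^2\ge6W+U^2-1 .$$

Taking expectations yields $5\ge6\,\mathbb EW+\Delta_k^2-1$. □

### A.4 Regret Bounds

*Proof of Theorem 4.5.* By Lemma A.1, each factor $\exp(\Delta_k^2/6-2D_k)$ has conditional mean at most one, so the product of these factors has mean at most one. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_k\Delta_k^2\le12\sum_kD_k+6\log\frac2\delta . \tag{5}$$

With probability at least $1-\delta$, both (5) and the event of Theorem 4.4 hold. Then $(\theta^*,\pi^*)$ is feasible in step 3 of every episode, so $V^{\pi^*}_{\theta^*}\le V^{\pi_k}_{\theta_k}$ and

$$\mathrm{Regret}(K)\le H\sum_k\Delta_k\le H\sqrt{K\sum_k\Delta_k^2}.$$

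Substituting (5) and Lemma A.2 below proves (2). Inequality (3) follows from $\sqrt{12a+6b}\le4\sqrt a+3\sqrt b$ and $K\le T=KH$. □

### A.5 Determinant Potential

**Lemma A.2.** *On every run with $\theta^*\in C_k$ for all $k\le K$,*

$$\sum_kD_k\le(1-\epsilon)\,\gamma\,d\log(1+K).$$

*Proof.* Let $v_k=\theta_k-\theta^*$. The fundamental theorem of calculus gives $\sqrt{p_{\theta_k}}-\sqrt{p_{\theta^*}}=\iota\,\psi^\top v_k$, so $2h_t(\theta_k)=v_k^\top\mathcal K^\epsilon(x_t;\theta_k,\theta^*)v_k$. By Assumption 4.3 and $|g'|\le\sqrt{1-\epsilon}$,

$$c_\epsilon\,v_k^\top\mathcal K(x_t)v_k\le2h_t(\theta_k)\le(1-\epsilon)\,v_k^\top\mathcal K(x_t)v_k . \tag{6}$$

Define

$$J_k=H\lambda_{\max}I+\sum_{t\le kH}\mathcal K(x_t),\qquad u_k=\frac{v_k^\top(J_k-J_{k-1})v_k}\gamma .$$

As $\|v_k\|_2\le2R$, we have $0\le u_k\le1$. Both $\theta_k$ and $\theta^*$ lie in $C_k$, so $(a+b)^2\le2a^2+2b^2$ gives $\sum_{t\le n_k}h_t(\theta_k)\le4\beta$. The left half of (6) then shows that $v_k^\top J_{k-1}v_k\le\gamma$.

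All eigenvalues of $J_{k-1}^{-1/2}J_kJ_{k-1}^{-1/2}$ are at least one, so their product is at least the largest of them:

$$\frac{\det J_k}{\det J_{k-1}}\ge\max_{v\ne0}\frac{v^\top J_kv}{v^\top J_{k-1}v}\ge1+u_k .$$

Since $J_K\preceq(1+K)J_0$, multiplying over $k$ gives $\prod_k(1+u_k)\le(1+K)^d$. By the right half of (6) and $u\le2\log(1+u)$ on $[0,1]$,

$$D_k\le\tfrac12(1-\epsilon)\gamma u_k\le(1-\epsilon)\gamma\log(1+u_k).$$

Summing over $k$ completes the proof. □

## B Comparison of Proof Techniques

| Task | SF, Appendix C | Appendix A above |
|---|---|---|
| Retain $\theta^*$ | Two continuity lemmas, with separate transfers of likelihood and distance from the cover (C.3, C.4, C.7, C.8) | One Lipschitz function on the cover |
| Relate regret to observed errors | Bellman recursion, total variation–Hellinger comparison and Azuma–Hoeffding (C.10, C.16, Section C.5) | One quadratic supermartingale and Markov's inequality |
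| Sum the errors | Kernel comparison, a within-episode norm bound, a trace inequality and a trace potential (C.9, C.11–C.15) | The same kernel comparison and one determinant ratio per episode |

The factor $\sqrt H$ is gained in the second row. SF takes a square root of the error at every transition and applies Cauchy–Schwarz to $KH$ terms. Lemma A.1 adds the errors of an episode first, which leaves only $K$ terms.

The first row also settles a small point about failure probabilities. The regret proof in SF needs the confidence event to fail with probability at most $\delta/2$, while its Theorem C.7 states $\delta$ at the given radius. Theorem 4.4 supplies $\delta/2$ at that same radius.
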